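\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\KeyGen}{\mathsf{KeyGen}}
\newcommand{\StateGen}{\mathsf{StateGen}}
\newcommand{\Ver}{\mathsf{Ver}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tU}{\widetilde{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dtr}{d_{tr}}
\DeclareMathOperator{\dtv}{d_{TV}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
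\newtheorem{definition}{Definition}

\title{Mixed One-Way State Generators\\ Without Hardness of Learning Pure States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average-case hardness of learning pure quantum states is equivalent to the existence of one-way state generators (OWSGs) with pure outputs. For mixed states, it is equivalent to the existence of OWSGs with inefficient verification. Standard OWSGs, with mixed outputs and efficient verification, lie between the two. Whether they imply pure OWSGs has been an open question.

We answer it negatively relative to a unitary oracle, which may also be queried in its inverse, conjugate, transposed and controlled forms. Relative to this oracle, every efficiently generatable class of states of polynomial rank is properly learnable in polynomial time, in the worst case. Yet exponentially secure mixed OWSGs exist, and their states cannot be learned even improperly. The threshold is sharp: OWSGs exist at every efficiently computable superpolynomial rank bound, and at no polynomial one.
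\end{abstract}

\section{Introduction}

In classical complexity theory, hard learning problems and cryptography are closely tied. Cryptographic assumptions give classes that cannot be learned efficiently~\cite{Val84,KV94}. Conversely, average-case hardness of learning gives one-way functions, in many different models of learning~\cite{IL90,BFKL93,HN23}.

For quantum states, the corresponding primitive is the \emph{one-way state generator (OWSG)}. It maps a classical key to a state from which an acceptable key is hard to recover, even given many copies. Morimae and Yamakawa first defined OWSGs with pure outputs~\cite{MY22a}, and then allowed mixed outputs together with an efficient verification algorithm~\cite{MY22b}. The \emph{average-case hardness of learning (AHL)} for pure states is equivalent to the existence of pure OWSGs~\cite{HH24,FGSY25}. Cojocaru and Lewis~\cite{CL26} showed that AHL for mixed states is equivalent to the existence of \emph{inefficiently verifiable} OWSGs (IV-OWSGs). Hence
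\begin{equation}\label{eq:chain}
\text{pure AHL}\iff\text{pure OWSG}\implies\text{OWSG}\implies\text{IV-OWSG}\iff\text{mixed AHL}.
\end{equation}
Known oracles show that the implication from OWSG to IV-OWSG has no relativizing converse~\cite{BCN25,BMM+25,GZ25,CL26}. So mixed AHL does not capture standard OWSGs by any relativizing argument. The other candidate is pure AHL, which brings us to the question of this work:
\begin{center}
\emph{Does an efficiently verifiable mixed OWSG imply that some class of pure states is hard to learn?}
\end{center}
Equivalently, do mixed OWSGs imply pure OWSGs? Batra and Jain~\cite{BJ24} posed this as an open problem. Bene Watts et al.~\cite{BBC+26} recently obtained pure OWSGs from mixed ones in a low-rank regime, and left the high-rank case open.

Existing separations do not decide the question. The oracles of~\cite{BCN25,BMM+25,GZ25} break pure and mixed OWSGs alike. Mantri~\cite{Man26} gives an oracle without one-way puzzles, and hence without pure OWSGs~\cite{KT24}. The primitive shown to survive there is an EFI pair, which has no efficient verifier, and its security is proved against adversaries making one final superposition query.

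In this work, we show that the answer is no relative to a unitary oracle, with no restriction on adaptive or superposition queries. Thus both one-way implications in \eqref{eq:chain} are strict relative to oracles.

\subsection{Problem Definition and Results}

The \emph{size} of a circuit is the length of its description, which lists every wire and, for every gate, the wires that it touches. Circuits may contain oracle gates. A \emph{family} is a circuit $F$ that takes a classical key $x$ and outputs a possibly mixed state $\sigma_x$. We write $\dtr$ for trace distance, $\dtv$ for total variation distance, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

\begin{definition}[AHL~\cite{HH24,CL26}]
An efficiently generatable class $\{\sigma_x\}$ is \emph{$(\epsilon,\delta)$-hard to learn} if there is an efficiently sampleable distribution on keys $x$ such that every quantum polynomial-time (QPT) algorithm, given polynomially many copies of $\sigma_x$, outputs $x'$ with $\dtr(\sigma_x,\sigma_{x'})\le\epsilon$ with probability at most $\delta$.
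\end{definition}

This is \emph{proper} learning, since the hypothesis belongs to the class. An \emph{improper} learner may output a classical description of any state. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a unitary oracle $\cO$, accessible together with its inverse, conjugate, transpose and their controlled versions, relative to which both of the following hold.
\begin{enumerate}[(i)]
\item There is a QPT algorithm that, given $1^s$, any family $F$ of size at most $s$, and $\poly(s)$ copies of $\sigma_x$ for any key $x$, outputs with probability at least $1-2^{-s}$ a key $x'$ such that
\[
\|\sigma_x-\sigma_{x'}\|_2\le 1/s .
\]
\item There are efficiently generatable $20n$-qubit states $\rho_k$ and efficiently measurable projectors $\Pi_k$, for $k\in\{0,1\}^n$, with $\tr(\Pi_k\rho_k)=1$. For all large $n$, we have $\tr(\Pi_{k'}\rho_k)\le 2^{1-n}$ whenever $k'\ne k$. Moreover, every circuit $C$ of size at most $2^{n/20}$ that takes $T$ copies and has a classical output satisfies
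\begin{equation}\label{eq:hiding}
\E_k\,\dtv\big(C(\rho_k^{\otimes T}),\,C(\pi^{\otimes T})\big)\le 2^{-n/10},
\end{equation}
where $k$ is uniform and $\pi$ is the maximally mixed state.
\end{enumerate}
\end{theorem}

Equation \eqref{eq:hiding} is a statistical statement about a fixed oracle. Whatever classical data an efficient algorithm extracts from $\rho_k^{\otimes T}$ is almost independent of $k$, even for an unbounded observer who knows the whole oracle. On the other side, Hilbert--Schmidt distance controls trace distance at polynomial rank. This gives the separation.

\begin{corollary}[Mixed OWSGs do not imply pure OWSGs]\label{cor:sep}
Relative to $\cO$, OWSGs exist and pure OWSGs do not. More precisely, OWSGs whose states have rank at most $R(\lambda)$ do not exist for any polynomial $R$, and they exist for every polynomial-time computable $R(\lambda)=\lambda^{\omega(1)}$.
\end{corollary}

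In particular, there is no fully black-box construction of a pure OWSG from a mixed one. This remains true if the construction and the reduction may run the given algorithms coherently and in reverse. In terms of learning, we obtain the following.

\begin{corollary}[Low-rank versus high-rank learning]\label{cor:learn}
Relative to $\cO$, every efficiently generatable class of states of polynomial rank is properly learnable in polynomial time, to any inverse-polynomial trace distance and for every key. In contrast, the efficiently verifiable class $\{\rho_k\}$ is $(1/3,\negl(n))$-hard to learn, even for improper learners.
\end{corollary}

We note the limits of these results. The oracle is unitary rather than classical. Security is proved against circuits with classical advice, and not quantum advice. We also do not rule out one-way puzzles, which is the route to a separation suggested in~\cite{BBC+26}.

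We now outline the proof of Theorem~\ref{thm:main}. As in Kretschmer's separation~\cite{Kre21}, the oracle contains independent Haar-random unitaries $U_k$, and we use concentration of measure to handle all circuits at once. The state $\rho_k$ is maximally mixed on a random subspace determined by $U_k$. The second part of the oracle must search over exponentially many pure states, including states prepared with its own help, without allowing a search over the projectors $\Pi_k$.

\paragraph{Learning.}
To a candidate state $\sigma$ we associate an operator $A(\sigma)$ proportional to $(I+\sigma/\sqrt t)^{\otimes t}$. The oracle applies the Cayley transform of a sum of such operators over the keys of a family. On $t$ copies of an unknown state, this estimates a partition function that is dominated by nearby candidates. A good key is then found bit by bit. Summing amplified tests over all candidates is familiar from the quantum OR lemma~\cite{HLM17}, and the weights are those of the exponential mechanism~\cite{MT07}.

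\paragraph{Security.}
We use a hybrid argument in the style of~\cite{BBBV97} to replace $U_k$, throughout the oracle, by a unitary independent of the challenge. Three ingredients make this work for the learning gates.

First, every circuit is Lipschitz in the unitaries with respect to the \emph{largest} operator-norm change. By the Poincar\'e inequality, the $2^n$ unitaries then have only polynomial total influence. (Derivatives with respect to an oracle were recently used for a different separation by Hhan~\cite{Hha26}.) This alone does not suffice, because the challenge is correlated with $U_k$.

Second, $A(\sigma)$ is a \emph{positive} combination of fixed rank-one projectors, with coefficients of controlled range. This follows from the identity behind classical shadows~\cite{HKP20} and relies on $\tr\sigma=1$. A fixed measurement learns almost nothing from a random high-rank subspace state, a fact also exploited in~\cite{Man26}. Hence $A(\sigma)$ cannot detect the correlation.

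Third, deleting a few terms from an ill-conditioned sum of noncommuting operators can change its inverse drastically. We prevent this by defining the sum with each unitary resampled with a small probability. The sum then dominates a multiple of its own average over any one unitary.

\subsection*{Organization}
Section~\ref{sec:prelim} collects definitions and facts about random unitaries. Section~\ref{sec:oracle} defines the oracle. Sections~\ref{sec:learn} and~\ref{sec:secure} prove the two parts of Theorem~\ref{thm:main}, and Section~\ref{sec:sep} derives the corollaries.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cryptographic Definitions and Notation}

Circuits are built from a fixed finite universal gate set and oracle gates. Measurements and partial traces are deferred to the end. A QPT algorithm is a uniform sequence of polynomial-size circuits.

\begin{definition}[OWSG~\cite{MY22b}]
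A \emph{OWSG} consists of QPT algorithms $\KeyGen$, $\StateGen$ and $\Ver$. On input $1^\lambda$, $\KeyGen$ samples a classical key $k$. The algorithm $\StateGen(k)$ outputs a state $\rho_k$, and $\Ver$ takes a key and a state and accepts or rejects. With $k\leftarrow\KeyGen(1^\lambda)$, we require the following.
\begin{itemize}
\item (Correctness) $\Ver(k,\rho_k)$ accepts with probability $1-\negl(\lambda)$.
\item (Security) For every QPT $\mathcal A$ and polynomial $T$, $\Ver(\mathcal A(\rho_k^{\otimes T}),\rho_k)$ accepts with probability $\negl(\lambda)$.
\end{itemize}
The OWSG is \emph{pure} if all the states $\rho_k$ are pure.
\end{definition}

Our OWSG is perfectly correct for every key, and our attack needs only average correctness. So the results also hold for the per-key definition used in~\cite{CL26}.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1$ for the trace norm. For $B\succeq0$, let $\|u\|_B^2=\langle u,Bu\rangle$. We use the standard fact that, for Hermitian $D$,
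\begin{equation}\label{eq:form}
\pm D\preceq\kappa B\quad\implies\quad|\langle u,Du'\rangle|\le\kappa\|u\|_B\|u'\|_B .
\end{equation}
All implied constants are absolute.

\subsection{Random Unitaries}

Let $d_n=2^{20n}$. Let $U=(U_{n,k})$, for $n\ge1$ and $k\in\{0,1\}^n$, be independent Haar-random unitaries, where $U_{n,k}$ has dimension $d_n$. We call $e=(n,k)$ a \emph{coordinate of length $n$}. Every function of $U$ considered below depends on finitely many coordinates. Such a function $f$ is \emph{$L$-Lipschitz} if
\[
\|f(U)-f(U')\|\le L\,\sup_e\|U_e-U'_e\| .
\]
It is then also $L$-Lipschitz for the $\ell_2$-sum of the Hilbert--Schmidt metrics, so the following applies.

\begin{theorem}[Theorems 5.16 and 5.17 in~\cite{Mec19}]\label{thm:conc}
Let $f$ be a real function of independent Haar-random unitaries of dimensions at least $d$, which is $L$-Lipschitz for the $\ell_2$-sum of the Hilbert--Schmidt metrics. Then
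\[
\Pr[\,|f-\E f|\ge\delta\,]\le2\exp\big(-(d-2)\delta^2/(24L^2)\big).
\]
Moreover, Haar measure on $\mathrm U(d)$ satisfies a log-Sobolev inequality with constant $O(1/d)$, and hence the Poincar\'e inequality $\Var f\le O(1/d)\,\E\|\nabla f\|^2$.
\end{theorem}

For a set $S$ of coordinates, let $U^S$ denote $U$ with the coordinates in $S$ independently resampled.

\begin{lemma}[Total influence]\label{lem:inf}
Let $v$ be a smooth $L$-Lipschitz function of $U$ with values in a finite-dimensional Hilbert space. Then
\[
\sum_e\E\|v(U)-v(U^{\{e\}})\|^2=O(L^2).
\]
If $S$ is a random set, independent of $U$, that contains each coordinate with probability at most $p$, then $\E\|v(U)-v(U^S)\|^2=O(pL^2)$. Both statements also hold when some coordinates are frozen and never resampled.
\end{lemma}

\begin{proof}
Let $d_e$ be the dimension of coordinate $e$, and let $(B_{e,m})_m$ be a Hilbert--Schmidt orthonormal basis of the Hermitian matrices of that dimension. Let $\partial_{e,m}$ denote the derivative at $\theta=0$ along $U_e\mapsto \exp(\ii\theta B_{e,m})U_e$. The Poincar\'e inequality, applied to each real component of $v$, bounds the total influence by a constant times
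\[
\E_U\sum_e\frac1{d_e}\sum_m\|\partial_{e,m}v\|^2=\E_U\,\E_X\|\partial_Xv\|^2 .
\]
Here $X_e=d_e^{-1/2}\sum_m g_{e,m}B_{e,m}$ with independent standard Gaussians $g_{e,m}$, and $\partial_X$ moves all coordinates at once along $\exp(\ii\theta X_e)U_e$. The Lipschitz condition gives $\|\partial_Xv\|\le L\sup_e\|X_e\|$.

Each $X_e$ is a normalized GUE matrix, so $\Pr[\|X_e\|\ge c+z]\le \exp(-d_ez^2/2)$ for an absolute constant $c$. There are only $2^n$ coordinates of dimension $2^{20n}$. A union bound therefore gives $\E\sup_e\|X_e\|^2=O(1)$, which proves the first claim.

For fixed $S$, the Efron--Stein inequality gives $\E\|v(U)-v(U^S)\|^2\le\sum_{e\in S}\E\|v(U)-v(U^{\{e\}})\|^2$. Averaging over $S$ proves the second claim. Freezing coordinates preserves the hypotheses.
\end{proof}

For a unitary $V$ of dimension $d=d_n$, let $r=2^{19n}$ and define
\[
\Pi_V=V(\proj{0^n}\otimes I_r)V^\dagger,\qquad\rho_V=\Pi_V/r,\qquad\pi=I/d .
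\]

\begin{lemma}[Likelihood ratios]\label{lem:moments}
Let $M\succeq0$ be a fixed nonzero operator, and let $\ell_M(V)=\tr(M\rho_V^{\otimes T})/\tr(M\pi^{\otimes T})$. For Haar-random $V$ and every positive integer $q$ with $qT\le r$,
\[
\E\,\ell_M(V)^q\le\exp(q^2T^2/r).
\]
\end{lemma}

\begin{proof}
Let $N=qT$. The operator $\E\rho_V^{\otimes N}$ commutes with all permutations and all $N$-th tensor powers of unitaries. By Schur--Weyl duality, it acts on the component of shape $\nu$ as the scalar $r^{-N}s_\nu(1^r)/s_\nu(1^d)$, where $s_\nu$ is the Schur polynomial. By the hook-content formula~\cite[Corollary 7.21.4]{Sta99}, this scalar is
\[
d^{-N}\prod_{\square\in\nu}\frac{1+c(\square)/r}{1+c(\square)/d},
\]
where the contents satisfy $|c(\square)|<N$. Since $N\le r\le d$, each factor lies in $[0,1+N/r]$. Hence $\E\rho_V^{\otimes N}\preceq \exp(N^2/r)\,\pi^{\otimes N}$. Take the trace against $M^{\otimes q}$.
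\end{proof}

\section{The Oracle}\label{sec:oracle}

We define an oracle $\cO(U)$ for every sequence $U$. It has two kinds of gates. The \emph{base gate} of length $n$ is $\sum_k\proj k\otimes U_{n,k}$. The \emph{learning gates} $W_s$, for $s\ge2$, are defined by induction on $s$. Set
\[
b=s^4,\qquad t=b^2,\qquad p=s^{-5}.
\]
For an $s$-qubit state $\sigma$, let
\begin{equation}\label{eq:A}
A(\sigma)=\exp\big(-\tfrac b2\tr\sigma^2\big)\,(I+\sigma/b)^{\otimes t}.
\end{equation}
Call a coordinate of length $n$ \emph{$s$-long} if $2^n\ge s$. Let $\tU$ be obtained from $U$ by resampling each $s$-long coordinate independently with probability $p$. We call this randomness the \emph{noise}.

For a family $F$ of size at most $s$, pad the key to $s$ bits with ignored bits, and pad the output to $s$ qubits with zeros. Let $\sigma_x(U)$ be its output on key $x$ with oracle $\cO(U)$. A \emph{label} is a triple $a=(F,y,j)$, where $y$ is a string of at most $s$ bits and $j$ is an integer with $|j|\le t$. Define
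\begin{equation}\label{eq:oracle}
Z_{F,y}=\sum_{x\text{ extending }y}\E_{\mathrm{noise}}\,A\big(\sigma_x(\tU)\big),\qquad
Y=I+\sum_{a=(F,y,j)}2^j\proj a\otimes Z_{F,y},
\end{equation}
and
\[
W_s=(Y-\ii)(Y+\ii)^{-1}=I-2\ii G,\qquad\text{where }G=(Y+\ii)^{-1}.
\]
The operator $W_s$ is unitary because $Y$ is Hermitian. It acts on more than $st$ wires. So a family of size at most $s$ contains only learning gates $W_{s'}$ with $s'<s$, and the induction is well founded. Since $Y\succeq I$, every vector $u$ satisfies
\begin{equation}\label{eq:G}
\|Gu\|\le\|Gu\|_Y\le\|u\|,
\end{equation}
and the same holds for $G^\dagger$.

The inverse, conjugate and transpose of $W_s$ are obtained by replacing $\ii$ by $-\ii$, conjugating all the states $\sigma_x$, or both. None of our estimates is affected by these changes or by adding a control qubit, so we write them out only for $W_s$.

We write $C^U$ for the unitary implemented by a circuit $C$ with oracle $\cO(U)$. It is a smooth function of finitely many coordinates of $U$.

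\begin{lemma}[Stability]\label{lem:stable}
For $s$-qubit states $\sigma,\sigma'$,
\begin{equation}\label{eq:mult}
\pm\big(A(\sigma)-A(\sigma')\big)\preceq\min\{1,\,b\|\sigma-\sigma'\|_1\}\,\big(A(\sigma)+A(\sigma')\big).
\end{equation}
Moreover, for every circuit $C$ of size at most $Q$, the map $U\mapsto C^U$ is $Q$-Lipschitz.
\end{lemma}

\begin{proof}
Let $\gamma=\|\sigma-\sigma'\|_1$. We have $I+\sigma'/b\preceq(1+\gamma/b)(I+\sigma/b)$ and $|\tr\sigma^2-\tr\sigma'^2|\le2\gamma$. Hence $A(\sigma')\preceq \exp(2b\gamma)A(\sigma)$. This is equivalent to $A(\sigma')-A(\sigma)\preceq\tanh(b\gamma)(A(\sigma')+A(\sigma))$, and \eqref{eq:mult} follows by symmetry.

For the second claim, it suffices to show that the Lipschitz constant of each gate is at most its number of wires. Base gates are $1$-Lipschitz. For $W_s$ we use induction on $s$. Let $\delta=\sup_e\|U_e-U'_e\|$, and apply the same noise to $U$ and $U'$. The induction hypothesis gives $\|\sigma_x(\tU)-\sigma_x(\tU')\|_1\le2s\delta$. Writing primes for operators built from $U'$, we get $\pm(Y-Y')\preceq\kappa(Y+Y')$ with $\kappa=2bs\delta$.

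If $\kappa\le1/2$, then $Y+Y'\preceq4Y$ and $Y+Y'\preceq4Y'$. From $G'-G=G'(Y-Y')G$, \eqref{eq:form} and \eqref{eq:G}, we obtain $\|G'-G\|\le4\kappa$. Hence $\|W_s'-W_s\|\le8\kappa$. This bound is trivial if $\kappa>1/2$. Finally, $8\kappa=16bs\delta\le st\delta$, since $b\ge16$.
\end{proof}

\section{Learning in Hilbert--Schmidt Distance}\label{sec:learn}

In this section, we prove part (i) of Theorem~\ref{thm:main}. The learner estimates the total weight of the keys extending a given prefix, and descends greedily. The main point to check is that the noise does not mislead it.

\begin{prop}\label{prop:learn}
With probability $1$ over $U$, the oracle $\cO(U)$ satisfies Theorem~\ref{thm:main}(i).
\end{prop}

\begin{proof}
Let $F$ have size at most $s$, and let $\tau=\sigma_{x^*}(U)$ be the unknown state. Define
\[
g(\sigma)=\exp\big(b\tr(\sigma\tau)-\tfrac b2\tr\sigma^2\big),\qquad
z_y=\sum_{x\text{ extending }y}\E_{\mathrm{noise}}\,g\big(\sigma_x(\tU)\big).
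\]

\paragraph{Estimating $z_y$.}
Since $t=b^2$ and $(I+\sigma/b)^{-1}\preceq I-\sigma/b+I/b^2$, we have
\[
\tr\big(A(\sigma)\tau^{\otimes t}\big)\le g(\sigma),\qquad
\tr\big(A(\sigma)^{-1}\tau^{\otimes t}\big)\le 3/g(\sigma).
\]
The operator $Z_{F,y}/z_y$ is a weighted average of the operators $A(\sigma)/g(\sigma)$. Operator convexity of the inverse therefore gives
\begin{equation}\label{eq:Zmoments}
\tr\big(Z_{F,y}\tau^{\otimes t}\big)\le z_y,\qquad\tr\big(Z_{F,y}^{-1}\tau^{\otimes t}\big)\le 3/z_y .
\end{equation}

Run the Hadamard test for $W_s$ on the label $(F,y,j)$ and the state $\tau^{\otimes t}$. It outputs $1$ with probability
\[
q_j=\tr\big(\phi(2^jZ_{F,y})\,\tau^{\otimes t}\big),\qquad\phi(u)=\frac1{(1+u)^2+1}.
\]
For $u>0$ we have $(1-u)/2\le\phi(u)\le1/(2u)$. By \eqref{eq:Zmoments}, $q_j\ge3/8$ if $2^jz_y\le1/4$, and $q_j\le1/8$ if $2^jz_y\ge12$.

Using fresh copies, estimate every $q_j$ to error less than $1/8$. Take the largest $j$ whose estimate is at least $1/4$. The range $|j|\le t$ is wide enough, because $\exp(-b/2)\le z_y\le2^s\exp(b)$. The chosen $j$ satisfies $1/8<2^jz_y<12$. So $2^{-j}$ estimates $z_y$ within a constant factor.

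\paragraph{The learner.}
Start from the empty prefix, and repeatedly append the bit whose prefix has the larger estimate. With $O(s)$ repetitions per test, all estimates are correct with probability at least $1-2^{-s}$. The time and the number of copies are $\poly(s)$. Since $z_y=z_{y0}+z_{y1}$, each step loses at most a constant factor. The final key $x'$ therefore satisfies
\begin{equation}\label{eq:greedy}
z_{x'}\ge \exp(-O(s))\,z_{x^*}.
\end{equation}

\paragraph{The effect of the noise.}
For a key $x$, define
\[
\Delta_x=\|\sigma_x(U)-\sigma_{x^*}(U)\|_2^2,\qquad
\widetilde\Delta_x=\|\sigma_x(\tU)-\sigma_{x^*}(U)\|_2^2,\qquad
\zeta_x=\E_{\mathrm{noise}}\exp(-b\widetilde\Delta_x/2).
\]
Then $z_x=\exp(\frac b2\tr\tau^2)\,\zeta_x$, so \eqref{eq:greedy} also holds with $\zeta$ in place of $z$. Freeze the coordinates that are not $s$-long. The others have dimension at least $s^{20}$. By Theorem~\ref{thm:conc}, an $O(s)$-Lipschitz function of such unitaries is within $s^{-3}$ of its mean, except with probability $\exp(-\Omega(s^{12}))$.

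First consider $x^*$. By Lemmas~\ref{lem:inf} and~\ref{lem:stable}, the function $U\mapsto\E_{\mathrm{noise}}\widetilde\Delta_{x^*}$ is $O(s)$-Lipschitz and has mean $O(ps^2)=O(s^{-3})$. Concentration and Jensen's inequality give
\begin{equation}\label{eq:complete}
\zeta_{x^*}\ge \exp(-O(s)),
\end{equation}
except with probability $\exp(-\Omega(s^{12}))$ over $U$.

Now consider any $x$, and fix the set $S$ of resampled coordinates. Conditioned on the coordinates outside $S$, the matrix $\sigma_x(U^S)$ is a copy of $X=\sigma_x(U)$ that is independent of $X^*=\sigma_{x^*}(U)$. With means and Hilbert--Schmidt variances taken under this conditioning,
\[
\E\widetilde\Delta_x=\|\E X-\E X^*\|_2^2+\Var X+\Var X^*\ge\tfrac12\E\|X-X^*\|_2^2 .
\]
Averaging over the $s$-long coordinates outside $S$ gives $\E\widetilde\Delta_x\ge\E\Delta_x/2$. Both $\Delta_x$ and $\widetilde\Delta_x$ are $O(s)$-Lipschitz in $U$ and the resampled unitaries. Hence, for every $S$,
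\[
\widetilde\Delta_x\ge\Delta_x/2-2s^{-3}
\]
except with probability $\exp(-\Omega(s^{12}))$. Average over $S$ and apply Markov's inequality. Except with probability $\exp(b-\Omega(s^{12}))$ over $U$, the displayed inequality fails with probability at most $\exp(-b)$ over the noise. Since $\Delta_x\le2$, we then have
\begin{equation}\label{eq:sound}
\zeta_x\le \exp(s-b\Delta_x/4)+\exp(-b)\le2\exp(s-b\Delta_x/4).
\end{equation}

There are $2^{O(s)}$ triples $(F,x,x^*)$. By a union bound and the Borel--Cantelli lemma, almost every $U$ satisfies \eqref{eq:complete} and \eqref{eq:sound} for all triples and all large $s$. Together with \eqref{eq:greedy}, these give $\Delta_{x'}=O(s/b)=O(s^{-3})$, which is at most $s^{-2}$ for large $s$. The learner handles the finitely many remaining values of $s$ by increasing $s$ to a fixed constant.
\end{proof}

\section{High-Rank States Remain One-Way}\label{sec:secure}

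In this section, we prove part (ii) of Theorem~\ref{thm:main} for the states $\rho_k=\rho_{U_{n,k}}$ and the projectors $\Pi_k=\Pi_{U_{n,k}}$. Fix $n$ and freeze all coordinates of other lengths. We now write $U=(U_k)_k$ for the coordinates of length $n$.

We first show that the operators $A(\sigma)$ cannot exploit a correlation between $\sigma$ and the challenge, however $\sigma$ depends on the hidden unitary.

\begin{lemma}[Decoupling]\label{lem:decouple}
Suppose that $4stT\le\sqrt r$. Let $\Lambda$ be a fixed completely positive map from $T$ challenge registers to $st$ qubits. Let $V\mapsto\sigma(V)$ be any measurable map to $s$-qubit states. For Haar-random $V$,
\[
\E\tr\big[A(\sigma(V))\,\Lambda(\rho_V^{\otimes T})\big]\le3\,\E\tr\big[A(\sigma(V))\,\Lambda(\pi^{\otimes T})\big].
\]
\end{lemma}

\begin{proof}
Let $m=2^s$, and integrate over uniformly random unit vectors $u\in\mathbb C^m$. The identities $m\int\proj u\,du=I$ and $m(m+1)\int\bra u\sigma\ket u\proj u\,du=I+\sigma$ give
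\[
I+\frac\sigma b=m\int h_\sigma(u)\proj u\,du,\qquad
h_\sigma(u)=1-\frac1b+\frac{m+1}b\bra u\sigma\ket u\in[\tfrac12,2m].
\]
Taking tensor powers,
\[
A(\sigma(V))=\int f_{\mathbf u}(V)\,P_{\mathbf u}\,d\mathbf u,\qquad P_{\mathbf u}=\proj{u_1}\otimes\dots\otimes\proj{u_t},
\]
where $f_{\mathbf u}>0$ and $\sup_Vf_{\mathbf u}/\inf_Vf_{\mathbf u}\le(4m)^t\exp(b/2)\le2^{(s+3)t}$.

Fix $\mathbf u$, and let $M=\Lambda^\dagger(P_{\mathbf u})\succeq0$. This operator does not depend on $V$. If $M=0$, it contributes to neither side. Otherwise, apply Lemma~\ref{lem:moments} with $q=4st$ to get $\E\ell_M^q\le 3$. Hence $\E[\ell_M\mathbf 1_{\ell_M>2}]\le2^{3-q}$. Since $q\ge(s+3)t+3$,
\[
\E[f_{\mathbf u}\ell_M]\le2\,\E f_{\mathbf u}+2^{3-q}\sup_Vf_{\mathbf u}\le3\,\E f_{\mathbf u}.
\]
Multiply by $\tr(M\pi^{\otimes T})$ and integrate over $\mathbf u$.
\end{proof}

Let $k$ be a uniform key and let $V$ be Haar-random, with $U,k,V$ independent. Let $U'$ be $U$ with $U_k$ replaced by $V$. The pair $(U',\rho_V^{\otimes T})$ is distributed as the oracle and the challenge in the real security game. In the pair $(U,\rho_V^{\otimes T})$, the challenge is unrelated to the oracle. The next proposition shows that a circuit reaches almost the same state in both cases.

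Let $\xi_V$ and $\xi_0$ be purifications of $\rho_V^{\otimes T}$ and $\pi^{\otimes T}$, with the circuit's ancillas appended. The circuit does not act on the purifying register.

\begin{prop}\label{prop:resample}
Let $C$ be a circuit of size at most $Q\le2^n$ that takes $T$ challenge registers. For both $\xi=\xi_V$ and $\xi=\xi_0$,
\[
\E\,\|C^{U'}\xi-C^U\xi\|=O(Q^22^{-n/4}).
\]
\end{prop}

\begin{proof}
Consider one gate $H$ of $C$. Let $v=v(U,V)$ be the state just before that gate, in the run with oracle $\cO(U)$. The vector $v$ does not depend on $k$. By the triangle inequality and unitarity, it suffices to prove that
\begin{equation}\label{eq:gate}
\E\,\|(H^{U'}-H^U)v\|=O(Q2^{-n/4})
\end{equation}
for every gate.

For a base gate of length $n$, the norm in \eqref{eq:gate} is at most twice the norm of the component of $v$ whose key register holds $k$. Its average over $k$ is at most $2\cdot2^{-n/2}$. Other base gates and ordinary gates contribute nothing.

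It remains to treat $H=W_s$. Since $s^9=st\le Q$, we have $bs\le Q$ and $1/p\le Q$, and the coordinates of length $n$ are $s$-long. Also $T\le Q$, so $4stT\le\sqrt r$. Primes denote operators built from $U'$.

\paragraph{Step 1: decomposing $Y$.}
Let $\omega$ denote the coordinates of $\tU$ of lengths other than $n$. Its distribution depends only on the frozen coordinates. We use indices $\iota=(a,x,\omega)$, where $a=(F,y,j)$ is a label and $x$ extends $y$. The symbol $\sum_\iota$ means the sum over $(a,x)$ and the average over $\omega$. Let $\sigma_\iota(\cdot)$ be the output of $F$ on key $x$ as a function of the coordinates of length $n$, with the others set to $\omega$. Then
\[
Y=I+\sum_\iota Z_\iota,\qquad Z_\iota=2^j\proj a\otimes\E_{\mathrm{noise}}\,A\big(\sigma_\iota(\tU)\big),
\]
where the noise now acts only on length $n$.

Let $\bar Z_\iota$ be the average of $Z_\iota$ over $U_k$. It equals the average of $Z'_\iota$ over $V$. The noise resamples coordinate $k$ with probability $p$, and $A$ is positive. Therefore
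\begin{equation}\label{eq:dom}
p\bar Z_\iota\preceq Z_\iota\qquad\text{and}\qquad p\bar Z_\iota\preceq Z'_\iota .
\end{equation}

\paragraph{Step 2: comparing $Y$ and $Y'$.}
Define the numbers
\[
\mu_{\iota,k}=\E_{U,V}\|\sigma_\iota(U)-\sigma_\iota(U')\|_1,\qquad
\kappa_{\iota,k}=\min\{1,\,b(\mu_{\iota,k}+2^{-n})\}.
\]
They do not depend on $U$ or $V$. Lemma~\ref{lem:inf}, applied to the $s$-Lipschitz purification prepared by $F$, gives $\sum_k\mu_{\iota,k}^2=O(s^2)$. Hence, for every $\iota$,
\begin{equation}\label{eq:kappa}
\E_k\,\kappa_{\iota,k}^2=O(Q^22^{-n}).
\end{equation}

Apply the same noise to $U$ and $U'$. Call the outcome \emph{bad} for $\iota$ if
\[
\|\sigma_\iota(\tU)-\sigma_\iota(\tU')\|_1>\mu_{\iota,k}+2^{-n}.
\]
If the noise resamples $k$, then $\tU=\tU'$. Otherwise, $(\tU,\tU')$ has the same distribution as $(U,U')$. By Theorem~\ref{thm:conc}, a bad outcome has probability $\exp(-\Omega(2^{16n}))$ over $U$, $V$ and the noise. Separating the bad outcomes, and applying \eqref{eq:mult} to the others, gives
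\begin{equation}\label{eq:split}
Y-Y'=\sum_\iota D_\iota+D_{\mathrm{bad}},\qquad\pm D_\iota\preceq\kappa_{\iota,k}(Z_\iota+Z'_\iota).
\end{equation}
There are $2^{O(Q)}$ pairs $(a,x)$, and $2^j\|A(\sigma)\|\le2^t\exp(b)=2^{O(Q)}$. Thus
\[
\E\|D_{\mathrm{bad}}\|\le2^{O(Q)}\exp(-\Omega(2^{16n}))=O(2^{-n}).
\]
Finally, set $\Gamma=\sum_\iota\kappa_{\iota,k}^2Z_\iota$ and $\Gamma'=\sum_\iota\kappa_{\iota,k}^2Z'_\iota$. By $\kappa_{\iota,k}\le1$ and \eqref{eq:kappa},
\begin{equation}\label{eq:Gamma}
\Gamma\preceq Y\qquad\text{and}\qquad\E_k\Gamma\preceq O(Q^22^{-n})\,Y .
\end{equation}

\paragraph{Step 3: removing $U_k$ from the state.}
Let $U^\circ$ be $U$ with $U_k$ replaced by a further independent Haar-random unitary, and let $v^\circ=v(U^\circ,V)$. For fixed $V$, the map $U\mapsto v(U,V)$ is $Q$-Lipschitz. So Lemma~\ref{lem:inf} gives
\begin{equation}\label{eq:vcirc}
\E\|v-v^\circ\|^2=O(Q^22^{-n}).
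\end{equation}
Put $w=Gv^\circ$ and $w'=G'v^\circ$. Then
\begin{equation}\label{eq:reduce}
\|(W'_s-W_s)v\|\le2\|w'-w\|+2\|v-v^\circ\| .
\end{equation}
Since $(Y'+\ii)w'=(Y+\ii)w$, we have $(Y'+\ii)(w'-w)=(Y-Y')w$. Take the inner product with $w'-w$, and then the real part. Using \eqref{eq:split}, \eqref{eq:form} and Cauchy--Schwarz over $\iota$, we get
\begin{align}
\|w'-w\|^2\le\|w'-w\|_{Y'}^2&=\mathrm{Re}\,\langle w'-w,(Y-Y')w\rangle\notag\\
&\le\|w'-w\|_{Y+Y'}\,\|w\|_{\Gamma+\Gamma'}+2\|D_{\mathrm{bad}}\|.\label{eq:key}
\end{align}

\paragraph{Step 4: bounding the two factors.}
Let $w_0$ denote the vector $w$ in the case $\xi=\xi_0$. Fix $k$, $U$ and $U^\circ$. Then $w$ is obtained from $\xi$ by a linear map that does not depend on $V$ and does not touch the purifying register. Follow this map by projecting onto the label $a$ and tracing out everything except the $st$ qubits on which $A$ acts. The result is a completely positive map $\Lambda$ on the challenge that does not depend on $V$. Apply Lemma~\ref{lem:decouple} for each value of the noise, and then \eqref{eq:dom}. This gives
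\begin{equation}\label{eq:transfer}
\E_V\|w\|_{Z'_\iota}^2\le3\|w_0\|_{\bar Z_\iota}^2\le\frac3p\|w_0\|_{Z_\iota}^2 .
\end{equation}
If $\xi=\xi_0$, the first inequality holds without the lemma, since $w=w_0$ does not depend on $V$.

We bound the first factor in \eqref{eq:key}. By \eqref{eq:G}, each of $\|w\|_Y$, $\|w_0\|_Y$ and $\|w'\|_{Y'}$ is at most $1$. Summing \eqref{eq:transfer} over $\iota$ gives $\E\|w\|_{Y'}^2\le1+3/p$. The vector $w'$ does not depend on $U_k$, because neither $U'$ nor $U^\circ$ does. Averaging $Y$ over $U_k$ and using \eqref{eq:dom} therefore gives $\E\|w'\|_Y^2\le p^{-1}\E\|w'\|_{Y'}^2\le1/p$. Altogether,
\begin{equation}\label{eq:first}
\E\|w'-w\|_{Y+Y'}^2=O(1/p).
\end{equation}

We turn to the second factor. Neither $Gv$ nor $Y$ depends on $k$. By \eqref{eq:G}, \eqref{eq:Gamma} and \eqref{eq:vcirc},
\[
\E\|w\|_\Gamma^2\le2\,\E\|Gv\|_\Gamma^2+2\,\E\|G(v^\circ-v)\|_Y^2=O(Q^22^{-n}).
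\]
This bound holds for both choices of $\xi$, so it also holds for $w_0$. Multiplying \eqref{eq:transfer} by $\kappa_{\iota,k}^2$ and summing over $\iota$ gives $\E\|w\|_{\Gamma'}^2\le(3/p)\,\E\|w_0\|_\Gamma^2$. Hence
\begin{equation}\label{eq:second}
\E\|w\|_{\Gamma+\Gamma'}^2=O(Q^22^{-n}/p).
\end{equation}

Take expectations in \eqref{eq:key}, and apply Cauchy--Schwarz with \eqref{eq:first} and \eqref{eq:second}. We obtain
\[
\E\|w'-w\|^2=O(Q2^{-n/2}/p)=O(Q^22^{-n/2}).
\]
With \eqref{eq:vcirc} and \eqref{eq:reduce}, this proves \eqref{eq:gate}.
\end{proof}

We can now pass to classical outputs and fix the oracle.

\begin{prop}\label{prop:secure}
With probability $1$ over all the unitaries, the oracle satisfies Theorem~\ref{thm:main}(ii).
\end{prop}

\begin{proof}
One query to the base gate prepares $\rho_k$. The projector $\Pi_k$ is tested by applying the inverse base gate and checking that the first $n$ qubits are zero. Clearly $\tr(\Pi_k\rho_k)=1$. For $k'\ne k$, the function $\tr(\Pi_{k'}\rho_k)$ has mean $2^{-n}$ and is $O(1)$-Lipschitz. By Theorem~\ref{thm:conc}, it exceeds $2^{1-n}$ with probability $\exp(-\Omega(2^{18n}))$.

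Let $C$ have size at most $Q=2^{n/20}$ and a classical output. Let $\beta_C(U)$ be the left side of \eqref{eq:hiding}. Since $(U',k)$ is distributed as $(U,k)$ and $U'_k=V$, the mean of $\beta_C$ is the expected distance between the first and last of the output distributions
\[
C^{U'}(\rho_V^{\otimes T}),\qquad C^{U}(\rho_V^{\otimes T}),\qquad C^{U}(\pi^{\otimes T}),\qquad C^{U'}(\pi^{\otimes T}).
\]
Proposition~\ref{prop:resample} bounds the first and third of the three consecutive distances by $O(Q^22^{-n/4})$ in expectation.

For the middle distance, fix $U$. The circuit is then a measurement $\{M_z\}$ that does not depend on $V$. Let $P_z=\tr(M_z\pi^{\otimes T})$, and omit the outcomes with $M_z=0$. Since $\sum_zP_z\ell_{M_z}(V)=1$, Lemma~\ref{lem:moments} with $q=2$ gives
\[
\E_V\sum_zP_z\big(\ell_{M_z}(V)-1\big)^2\le \exp(4T^2/r)-1 .
\]
By Cauchy--Schwarz, the middle distance is $O(T/\sqrt r)$ in expectation. Therefore $\E\beta_C=O(Q^22^{-n/4})=O(2^{-3n/20})$.

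The function $\beta_C$ is $O(Q)$-Lipschitz, by Lemma~\ref{lem:stable} and $T\le Q$. For large $n$, Theorem~\ref{thm:conc} then gives
\[
\Pr[\beta_C>2^{-n/10}]\le\exp(-\Omega(2^{16n})).
\]
These bounds hold for every value of the frozen coordinates. Take a union bound over the $2^{O(Q)}$ circuits and the pairs $k'\ne k$, and apply the Borel--Cantelli lemma over $n$.
\end{proof}

Propositions~\ref{prop:learn} and~\ref{prop:secure} show that almost every $U$ gives an oracle $\cO=\cO(U)$ with both properties. This proves Theorem~\ref{thm:main}.

\section{Separation Between OWSG and Pure OWSG}\label{sec:sep}

We now derive the corollaries. If $\tau$ is a state of rank at most $R$ and $\sigma$ is any state, then $\tau-\sigma\preceq\tau$ has at most $R$ positive eigenvalues. Their sum is the trace distance, so Cauchy--Schwarz gives
\begin{equation}\label{eq:rank}
\dtr(\tau,\sigma)\le\sqrt R\,\|\tau-\sigma\|_2 .
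\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
We first construct a OWSG. Let $\KeyGen$ output a uniform $k\in\{0,1\}^n$, let $\StateGen(k)$ output $\rho_k$, and let $\Ver(k',\cdot)$ test $\Pi_{k'}$. Correctness is perfect.

Consider an adversary of size at most $2^{n/20}$. On input $\pi^{\otimes T}$, its output $k'$ is independent of $k$. So $\Ver(k',\rho_k)$ accepts with probability at most $2^{-n}+2^{1-n}$. By \eqref{eq:hiding}, its success probability on input $\rho_k^{\otimes T}$ is at most $2^{-n/10}+3\cdot2^{-n}$.

Taking $n=\lambda$ gives exponential security. Given a superpolynomial rank bound $R$, take instead $n=\min\{\lambda,\lfloor(\log_2R(\lambda))/19\rfloor\}$ for large $\lambda$. The states have rank $2^{19n}\le R(\lambda)$. Since $n=\omega(\log\lambda)$, every polynomial-size adversary succeeds with probability $\negl(\lambda)$.

Conversely, consider any correct candidate OWSG whose states $\tau_k$ have rank at most $R=\poly(\lambda)$. Let $\alpha_k$ be the probability that $\Ver(k,\tau_k)$ accepts. Running $\Ver$ on a second copy and recording its answer gives a polynomial-size family with states
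\[
\sigma_k=\tau_k\otimes\big((1-\alpha_k)\proj0+\alpha_k\proj1\big).
\]
By correctness and Markov's inequality, $\alpha_k\ge1-\negl(\lambda)$ except with negligible probability over $k$. For such keys, $\tau_k\otimes\proj1$ is negligibly close to $\sigma_k$.

The attacker runs the learner of Theorem~\ref{thm:main}(i) for this family on copies of $\tau_k\otimes\proj1$. It takes $s=\poly(\lambda)$ to be at least $\lambda$, the size of the family, and $10\sqrt{2R}$. The state $\sigma_k$ has rank at most $2R$. By \eqref{eq:rank}, with probability $1-\negl(\lambda)$ the attacker obtains $k'$ with $\dtr(\sigma_k,\sigma_{k'})\le1/10$. Then $\alpha_{k'}\ge\alpha_k-1/10$ and $\dtr(\tau_k,\tau_{k'})\le1/10$. As in~\cite{CL26}, verification must accept nearby states, so $\Ver(k',\tau_k)$ accepts with probability at least $\alpha_k-1/5$. The attack therefore succeeds with probability at least $4/5-\negl(\lambda)$.
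\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
For a class of rank at most $R$ and a target error $\epsilon$, apply Theorem~\ref{thm:main}(i) with $s\ge\sqrt R/\epsilon$ and use \eqref{eq:rank}.

For hardness, fix any rule that interprets classical strings as states. The rule may be inefficient and may depend on the oracle. The states $\rho_k$ are pairwise at trace distance at least $1-2^{1-n}$. So, for large $n$, each string describes a state within $1/3$ of at most one $\rho_k$. A learner that receives $\pi^{\otimes T}$ therefore succeeds with probability at most $2^{-n}$ over a uniform key. By \eqref{eq:hiding}, a learner of size at most $2^{n/20}$ that receives $\rho_k^{\otimes T}$ succeeds with probability at most $2^{-n}+2^{-n/10}$.
\end{proof}

\end{document}
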